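# NIC and PAST Track the Principal Subspace of Independent Data after a Delay Polylogarithmic in the Eigenvalue Spread

Claude

*Autonomous unpublished manuscript*

***Abstract*— We prove a global finite-sample tracking bound for the recursive least-squares form of the novel information criterion (NIC) algorithm with a constant forgetting factor. It holds for every leakage factor in (0, 1], and so includes PAST. The samples are independent, bounded after whitening (or Gaussian), and nondegenerate in their fourth moments. Their covariance is nonsingular and has a relative eigenvalue gap. It may drift slowly in a relative sense and undergo isolated jumps with bounded increase. Both layers start from any common full-rank matrix of norm below √2, with a small initial gain. The required window length and the acquisition delay are polynomial in the dimension and the other model parameters, but only polylogarithmic in the eigenvalue spread. With high probability, the error is then small at every instant until the next jump or the end of the horizon. In a three-dimensional example, Oja's subspace rule with step sizes in its usual stability range needs a number of samples that grows as a power of the spread.**

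## I. Introduction

Subspace trackers are often applied to data in which strong and weak sources coexist. A rule with a scalar step size, such as Oja's [3], must keep that step small enough for the strongest source, and it then learns the weakest one slowly. The PAST algorithm of Yang [2] and the NIC algorithm of Miao and Hua [1] replace the scalar by the inverse of a running output covariance, at a cost of $O(nr)$ operations per sample. A central argument of [1] is that this gain gives each principal direction its own step size and thereby makes global convergence fast.

The existing theory does not establish this for the recursions that are actually run. The analyses in [1] and [4] concern associated ordinary differential equations (ODEs), and [1] leaves open the stability comparison between the data-driven NIC and PAST. The power-method interpretation is developed in [5], and the batch iteration is studied in [6]. Lipshutz and Lipshutz [7] prove convergence from almost every start for an ODE that coincides with the mean ODE of PAST. Belomestny and Krymova [8] obtain finite-sample bounds for an orthonormalized variant, with stationary data, no forgetting, and a batch initialization whose length is quadratic in the signal spread. Oja's algorithm has a mature finite-sample theory [9]–[12], but even the recent sharp result [11] requires a sample size at least quadratic in $\lambda_1/(\lambda_r-\lambda_{r+1})$.

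We show that, for independent and slowly varying data, the unmodified NIC and PAST updates acquire and track the principal subspace with a window and a delay that are *polylogarithmic* in the eigenvalue spread. No projection, orthonormalization, warm start, or assumed bound on the iterates is used. To our knowledge, this is the first global finite-sample guarantee for these recursions. The proof rests on an exact change of variables that removes the covariance from the recursion, and on a proof that the algorithm itself keeps the new variables bounded.

Section II gives the model, and Section III states the theorem. The change of variables is derived in Section IV and used in Section V to prove the theorem. Section VI treats Gaussian data and the comparison with Oja's rule. Section VII concludes.

## II. Preliminaries

### A. Notations and Acronyms

| Symbol | Meaning |
|---|---|
| $\Vert A\Vert,\ \Vert A\Vert_F$ | Spectral and Frobenius norms. Tuples of matrices carry the Euclidean norm. |
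| $A\le B$ | $B-A$ is nonnegative definite. |
| $\lambda_i(A)$ | The $i$th largest eigenvalue of a symmetric matrix. |
| $N,\ \mu,\ \alpha$ | Integer window length, $\mu=1/N$, and forgetting factor $\alpha=1-\mu$. |
| $K,\ p$ | Horizon $K\ge N$ and failure probability $p\in(0,1)$. |
| PAST | Projection approximation subspace tracking. |

### B. The Data-Driven Recursion

Let $1\le r<n$ and $0<\eta\le1$. In [1, (29)–(33)], write $V_k$ for the output-layer weights $\tilde W_k$ and put $M_k=\mu P_k^{-1}$. The algorithm is

$$
\begin{aligned}
y_k&=W_{k-1}^Tx_k, & M_k&=\alpha M_{k-1}+\mu y_ky_k^T,\\
V_k&=V_{k-1}+\mu(x_k-V_{k-1}y_k)y_k^TM_k^{-1},\quad & W_k&=(1-\eta)W_{k-1}+\eta V_k,
\end{aligned}\tag{1}
$$

with $V_k,W_k\in\mathbb R^{n\times r}$. PAST is the case $\eta=1$.

### C. Data Model and Initialization

The samples are independent, and $R_k=\mathbb E\,x_{k+1}x_{k+1}^T$. Let $\Pi_k$ be the projector onto the $r$-dimensional principal subspace of $R_k$. We assume the following up to time $K$, with $b\ge2$.

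**A1) Gap.** $\lambda_{r+1}(R_k)\le(1-\gamma)\lambda_r(R_k)$, where $0<\gamma<1$.

**A2) Variation.** $(1-\omega)R_k\le R_{k+1}\le(1+\omega)R_k$, except at steps called *jumps*. Jumps are more than $N$ steps apart, and at a jump we require only $R_{k+1}\le bR_k$.

**A3) Distribution.** The vector $\xi=R_k^{-1/2}x_{k+1}$ satisfies $\|\xi\|\le b$, and $\operatorname{Var}[(u^T\xi)(v^T\xi)]\ge1/b$ for all unit vectors $u,v$.

**A4) Start.** $V_0=W_0$ and $P_0=\delta I$, where, for some $0<\sigma\le1/2$ and $\kappa\ge1$,

$$
\sigma I\le W_0^TW_0\le(2-\sigma)I,\qquad \kappa^{-1}I\le N\delta R_k\le I .
$$

For stationary data and $\delta=1/(N\lambda_1)$, one can take $\kappa=\lambda_1/\lambda_n$, the eigenvalue spread. A smaller $\delta$ increases $\kappa$ in proportion.

## III. A Global Tracking Theorem

### A. Statement

Define

$$
\Lambda=n+b+\frac1\gamma+\frac1\eta+\log\frac{\kappa K}{\sigma p},\qquad \varepsilon=\frac1{\sqrt N}+\omega N .\tag{2}
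$$

**Theorem 3.1:** There is an absolute constant $c$ with the following property. Assume A1)–A4) and $\varepsilon\le\Lambda^{-2c}$. Then, with probability at least $1-p$, we have $\|W_k\|^2\le2$ for all $k\le K$, and

$$
\|W_kW_k^T-\Pi_k\|\le\Lambda^c\varepsilon\tag{3}
$$

for every $k\in[\Lambda^cN,K]$ such that none of the preceding $\Lambda^cN$ steps is a jump.

### B. Remarks and Comparisons

1) The spread enters the window length, the delay, and the error only through $\log\kappa$. A crude upper bound on the data power suffices to choose $\delta$. Only the gap at index $r$ is needed.

2) The initial matrix need not be random. It may be orthogonal to the principal subspace.

3) Miao and Hua showed that the batch form of PAST can oscillate forever. Under our assumptions, the data-driven form obeys the same guarantee as the NIC algorithm.

4) We do not compute or optimize $c$, and we make no claim of optimal dependence on $n$ or $\gamma$. The start $V_0=W_0$ differs from the choice $\tilde W_0=0$ suggested in [1] for $\eta<1$. Drift is measured relative to $R_k$, so A2) allows strong sources to move less than weak ones. Arithmetic is exact.

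5) Several ingredients have precedents. The squared residual used below is a known potential for Oja-type flows [13]. The decay of $M(I-V^TV)M$ along the mean ODE appears in [7]. Removing a condition number by Gram-matrix preconditioning is the principle of [14]. Comparing two coupled trajectories near a saddle follows [15]. Here the preconditioner is a delayed random average, and the fluctuation that causes escape can be smaller than the other errors by a power of $\kappa$. Sections IV and V deal with these two difficulties.

## IV. A Scale-Free Form of the Algorithm

We write $O^*(x)$ for a quantity of norm at most $\Lambda^Cx$. The absolute constant $C$ may depend on exponents already fixed, but never on $c$, which is chosen last. Thus any $O^*(\sqrt\varepsilon)$ term is smaller than any previously specified power of $1/\Lambda$. Note that $\mu\le\varepsilon^2$, $\omega\le\mu\varepsilon$, and $\log N\le\Lambda$.

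### A. Change of Variables

Rescale the data so that $N\delta=1$. Then $M_0=I$ and $\kappa^{-1}I\le R_k\le I$. Set

$$
G_0=R_0^{1/2},\qquad T_k=(G_k^{-1}R_{k+1}G_k^{-T})^{1/2},\qquad G_{k+1}=G_kT_k .
$$

Then $G_kG_k^T=R_k$. The vectors $\xi_{k+1}=G_k^{-1}x_{k+1}$ are rotations of those in A3), and satisfy the same conditions. We have $\|T_k\|^2\le b$ at a jump and $\|T_k-I\|\le\omega$ otherwise. Define

$$
\begin{gathered}
H_k=G_k^TV_k,\qquad S_k=H_k^TH_k,\qquad \Xi_k=G_k^TG_k-H_kH_k^T,\\
m_k=\lambda_r(M_k),\qquad \rho_k=\|\Xi_k\|_F/m_k,\qquad g_k=\operatorname{tr}(S_kM_k^{-1}).
\end{gathered}
$$

From (1) and Weyl's inequality,

$$
M_{k+1}\ge\alpha M_k,\qquad \lambda_r(R_k)\le\|\Xi_k\|+\lambda_r(S_k)\le(\rho_k+g_k)m_k .\tag{4}
$$

Let $\tau=\Lambda^{c_0}$, where the large absolute constant $c_0$ is fixed in Appendix B. Call $k$ *regular* if $\rho_k\le5b\tau$ and $g_k\le\tau^2$. Time $0$ is regular, since $\rho_0\le\sqrt n$ and $g_0\le2r$. Let $k_*$ be the first irregular time, or $K$ if there is none.

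A *chart* $(k,t,s)$ consists of a reference time $k$, a speed $t\in\{1,\tau\}$, and a scale $0<s\le1$. Since (1) is equivariant under orthogonal changes of basis in $\mathbb R^r$, we may take $M_k$ diagonal with last entry $m_k$. Let $e$ be the last coordinate vector, and put

$$
J=m_kM_k^{-1},\qquad \Sigma=\operatorname{diag}(1,\dots,1,s),\qquad \nu=\mu t .
$$

Thus $0<J\le I$ and $Je=e$. The state at time $l$ has coordinates $z_l=(h_l,X_l,Y_l)$ and *lag* $d_l$, where

$$
\begin{aligned}
h_l&=t^{-1/2}H_lM_k^{-1/2}\Sigma^{-1}, & X_l&=\Xi_l/(tm_k),\\
Y_l&=\Sigma M_k^{-1/2}M_lM_k^{-1/2}\Sigma^{-1},\quad & d_l&=t^{-1/2}m_k^{-1}G_l^T(W_l-V_l)M_k^{1/2}\Sigma^{-1}.
\end{aligned}
$$

We call $(k,1,1)$ the *standard chart* at $k$.

**Lemma 4.1:** In every chart, one step of (1) is exactly

$$
\begin{aligned}
q&=(h+dJ)^T\xi,\qquad Y_+=\alpha Y+\nu\Sigma^2qq^T,\qquad E=\nu(X-h\Sigma^2d^T)\xi q^TY_+^{-1},\\
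h_+&=T(h+EJ),\qquad d_+=(1-\eta)T(d-E),\\
X_+&=T(X-E\Sigma^2h^T-h\Sigma^2E^T-E\Sigma^2JE^T)T .
\end{aligned}\tag{5}
$$

*Proof:* The definitions give $y=t^{1/2}M_k^{1/2}\Sigma q$ and $G^T(x-Vy)=tm_k(X-h\Sigma^2d^T)\xi$. The first identity gives $Y_+$. Together they give

$$
G^T(V_+-V)=t^{1/2}m_kE\Sigma M_k^{-1/2}.
$$

Substitute this into the definitions, using $G_+^T=TG^T$ and $W_+-V_+=(1-\eta)(W-V_+)$. □

The eigenvalues of $R_k$ do not appear in (5), and $J$ and $\Sigma$ are contractions. For symmetric $\Omega$, let $F(z;\Omega)$ have components

$$
\begin{aligned}
F_h&=X\Omega hY^{-1}J,\\
F_X&=-X\Omega hY^{-1}\Sigma^2h^T-(X\Omega hY^{-1}\Sigma^2h^T)^T,\\
F_Y&=\Sigma^2h^T\Omega h-Y/t,
\end{aligned}
$$

and write $F(z)=F(z;I)$. Suppose that $z$ and $Y^{-1}$ are $O^*(1)$, that $\|d\|\le\sqrt\mu$, and that the step is not a jump. Then (5) gives

$$
z_+=z+\nu F(z;\xi\xi^T)+O^*(\mu\varepsilon).\tag{6}
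$$

The remainder has derivative $O^*(\mu\varepsilon)$ in $z$ and $O^*(\mu)$ in $d$.

### B. Lag and Orthonormality

Put $C_k=V_kM_k$ and $D_k=M_k^2-C_k^TC_k$. By (1), $C_k=\alpha C_{k-1}+\mu x_ky_k^T$.

**Lemma 4.2:** Let $k\le k_*$. Then $d_k=O^*(\mu)$ in the standard chart at $k$, and $W_k-V_k=O^*(\mu)$. Moreover,

$$
\pm D_k\le m_k\big[(1-\sigma)\alpha^kI+O^*(\mu)(M_k-\alpha^kI)\big],\tag{7}
$$

$$
\sigma I\le V_k^TV_k\le2I,\qquad \|W_k\|^2\le2,\qquad M_k\le2b^2I,\qquad \Xi_k\ge-m_kH_kM_k^{-1}H_k^T.\tag{8}
$$

*Proof:* Assume inductively that the standard lag has norm at most $1$ at the times $i<k$. Regularity then gives

$$
G_i^T(I-W_iW_i^T)G_i=O^*(m_i),\qquad M_i^{-1/2}y_{i+1}=O^*(1).\tag{9}
$$

Let $L_k=G_k^T(W_k-V_k)M_k/m_k$. From (1),

$$
(W_k-V_k)M_k=(1-\eta)\big[\alpha(W_{k-1}-V_{k-1})M_{k-1}-\mu(x_k-W_{k-1}y_k)y_k^T\big].
$$

Any $j$ consecutive norms $\|T_i\|$ have product at most $b^{(1+j/N)/2}(1+\omega)^j$. Put $\beta=1-\eta/2$. Using (4), (9), and $L_0=0$, we obtain for every $v\in\mathbb R^r$

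$$
\|L_kv\|\le O^*(\mu)\sum_{i\le k}\beta^{k-i}|v^Ty_i| .\tag{10}
$$

Also $\|M_k^{-1/2}y_i\|\le O^*(1)\alpha^{-(k-i+1)/2}$. Hence $d_k=L_kM_k^{-1/2}=O^*(\mu)$, which closes the induction.

Expanding the recursions for $M_k$ and $C_k$ gives

$$
D_k=\alpha^2D_{k-1}+\alpha\mu m_{k-1}\big(L_{k-1}^T\xi_ky_k^T+y_k\xi_k^TL_{k-1}\big)-\mu^2(\|x_k\|^2-\|y_k\|^2)y_ky_k^T .
$$

By (9), $\|x_k\|^2-\|y_k\|^2=O^*(m_{k-1})$. Applying (10) and the arithmetic–geometric mean inequality to the middle term yields

$$
\frac{|v^TD_kv|}{m_k}\le\alpha\frac{|v^TD_{k-1}v|}{m_{k-1}}+O^*(\mu^2)\sum_{i\le k}\beta^{k-i}(v^Ty_i)^2 .
$$

Iterate this, using $\beta/\alpha\le1-\eta/4$ and $M_k-\alpha^kI=\mu\sum_i\alpha^{k-i}y_iy_i^T$. The result is (7).

Since $1-\sigma\ge1/2$, (7) implies

$$
\pm(I-V_k^TV_k)\le(1-\sigma)m_kM_k^{-1}.
$$

The first three bounds in (8) follow, because $W_k$ is a convex combination of $V_0,\dots,V_k$. The fourth follows from

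$$
0\le(I-VV^T)^2=(I-VV^T)-V(I-V^TV)V^T .
$$

This identity also gives $\|(I-V_iV_i^T)x_{i+1}\|^2\le b^2(\rho_i+g_i)m_i$. With the lag bound, we get $x_{i+1}-V_iy_{i+1}=O^*(\sqrt{m_i})$. Then (9) gives $V_{i+1}-V_i=O^*(\mu)$, and so $W_k-V_k=O^*(\mu)$. □

### C. Averaging

Hoeffding's inequality, applied entrywise with a union bound, shows that with probability at least $1-p/2$,

$$
\mu\sum_{l=i+1}^{j}(\xi_l\xi_l^T-I)=O^*(\sqrt\mu)\quad\text{whenever } 0\le i<j\le K,\ j-i\le N .
$$

Call this event $\mathcal E_1$. On it, summation by parts over $O^*(N)$ steps gives

$$
\mu\sum_l\mathcal A_l(\xi_l\xi_l^T-I)=O^*(\sqrt\mu)\tag{11}
$$

for any linear maps $\mathcal A_l$ whose maximum norm and total variation are $O^*(1)$. This is a pathwise statement, so the maps may depend on the whole trajectory.

Call a jump-free interval of $O^*(N)$ steps *tame* in a chart if $z,Y^{-1}=O^*(1)$ and $d=O^*(\mu)$ throughout.

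**Lemma 4.3:** On $\mathcal E_1$, let $[i,j]$ be tame. If the first two derivatives of $\phi$ are $O^*(1)$ on the segments joining successive points $z_l$, then

$$
\phi(z_j)-\phi(z_i)=\nu\sum_{l=i}^{j-1}D\phi(z_l)F(z_l)+O^*(\varepsilon).\tag{12}
$$

Also, on any jump-free $[i,j]\subset[0,k_*]$ of length $O^*(N)$, with sums over $i\le l<j$,

$$
\log\det M_j-\log\det M_i=\mu\sum(g_l-r)+O^*(\varepsilon),\tag{13}
$$

$$
g_j\le g_i+\mu\sum(2\rho_l+1)g_l+O^*(\varepsilon),\tag{14}
$$

$$
\|\Xi_j\|_F^2=\|\Xi_i\|_F^2-4\mu\sum\|\Xi_lH_lM_l^{-1/2}\|_F^2+O^*(\varepsilon)\max_{i\le l\le j}m_l^2 .\tag{15}
$$

*Proof:* Each step changes $z$ by $O^*(\mu)$, and $F(z;\Omega)$ is affine in $\Omega$. Thus Taylor's formula, (6), and (11) give (12).

Before $k_*$, (9) gives $\alpha M_l\le M_{l+1}\le(1+O^*(\mu))M_l$. Cut $[i,j]$ into $O^*(1)$ blocks on which $M_l$ varies by at most a factor $2$. Each block is tame in the standard chart at its first time. In the original variables, the field $F$ reads

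$$
\dot H=\Xi HM^{-1},\qquad \dot M=S-M,\qquad \dot\Xi=-\Xi HM^{-1}H^T-HM^{-1}H^T\Xi .
$$

Along it, $\log\det M$ has derivative $g-r$, and $\|\Xi\|_F^2$ has derivative $-4\|\Xi HM^{-1/2}\|_F^2$. Finally,

$$
\dot g=2\operatorname{tr}(\Xi HM^{-2}H^T)-\operatorname{tr}[(SM^{-1})^2]+g\le(2\rho+1)g .
$$

Apply (12) on each block and add. □

## V. Global Convergence Analysis

Two questions remain.

- Does the state stay regular, even though $M_k$ may have to decrease through many orders of magnitude?
- Does a regular trajectory reach the principal subspace and stay there?

One instability lemma is used for both.

### A. Escape from Unstable Regions

Let $\Lambda\le Q=O^*(1)$. A point $z^\circ=(h^\circ,X^\circ,I)$ with $X^\circ$ symmetric and $\|X^\circ\|_F\le Q$ is a *$Q$-unstable center* in either of two cases.

- **Type 0:** $h^\circ=0$ and $a:=\lambda_1(X^\circ)\ge1/Q$. The chart is arbitrary.
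- **Type 1:** The chart is standard, $h^{\circ T}h^\circ=I$, $X^\circ h^\circ=0$, and $a:=\lambda_1(X^\circ)-1\ge1/Q$.

**Lemma 5.1:** There are absolute constants $c_1,c_2\ge3$, independent of $c_0$, with the following property. Fix the past up to time $i$, and a chart and a $Q$-unstable center determined by that past. Put $\zeta=Q^{-c_1}$ and

$$
\mathcal B=\big\{(z,d):\ \|z-z^\circ\|\le\zeta,\ \ \|d\|\le\sqrt\mu,\ \ \|he\|\ge(\|h\|_F+\zeta)/Q\big\}.
$$

The probability of remaining in $\mathcal B$ from time $i$ through $Q^{c_2}/\nu$ jump-free steps is at most $\exp(-Q^2)$.

*Proof:* See Appendix A.

For each reference time $k$ we use the following centers, whenever they are defined and unstable. In the charts $(k,\tau,2^{-l})$, $0\le l\le N$, take $(0,X_k,I)$ with $Q=\Lambda^2$. In the standard chart, take $Q=6b\tau$ and

$$
h^\circ=h_k(h_k^Th_k)^{-1/2},\qquad X^\circ=(I-h^\circ h^{\circ T})X_k(I-h^\circ h^{\circ T}).\tag{16}
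$$

Let $\mathcal E_2$ be the event that none of the corresponding long stays occurs, for any starting time $i\ge k$. A union bound gives $\Pr(\mathcal E_2^c)\le12K^3\exp(-\Lambda^2)\le p/2$. For the rest of this section we work on $\mathcal E_1\cap\mathcal E_2$.

### B. Persistence of Regularity

**Theorem 5.1:** Every time $k\le K$ is regular.

*Proof:* See Appendix B.

The mechanism is as follows. If the residual is much larger than $m_k$, the column of the weights belonging to $m_k$ grows at a very high exponential rate. By (13), such growth cannot last, because $\log\det M_k$ has only a polylogarithmic range. The scale $s$ in the chart lets us detect the growth however small that column is.

### C. Acquisition and Tracking

Call $k$ *settled* if $k\ge\Lambda N$ and the preceding $\lceil\Lambda N\rceil$ steps contain no jump.

**Lemma 5.2:** At a settled time,

$$
\begin{gathered}
V_k^TV_k=I+O^*(\mu),\qquad V_kM_kV_k^T\le2b^2R_k,\\
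\frac{M_k}{4b^2}\le S_k\le\tau^2M_k,\qquad \frac{\lambda_r(R_k)}{2\tau^2}\le m_k\le4b^2\lambda_r(R_k).
\end{gathered}\tag{17}
$$

*Proof:* Regularity and (4) give the upper bound on $S_k$ and the lower bound on $m_k$. Since $\alpha^{\Lambda N}\le\mu/\kappa$, (7) gives $\pm D_k\le O^*(\mu)m_kM_k$. This proves the first assertion.

The matrix

$$
\begin{bmatrix}\alpha^kV_0V_0^T+\mu\sum_i\alpha^{k-i}x_ix_i^T&C_k\\ C_k^T&M_k\end{bmatrix}
$$

is a sum of nonnegative definite matrices. Its upper left block therefore dominates $C_kM_k^{-1}C_k^T=V_kM_kV_k^T$. Each of the last $\lceil\Lambda N\rceil$ samples satisfies $x_ix_i^T\le(1+O^*(\varepsilon))b^2R_k$, and all older terms total $O^*(\mu/\kappa)$. This proves the second assertion. Comparing $r$th eigenvalues gives the upper bound on $m_k$.

Finally,

$$
(G_k^{-1}V_kM_k^{1/2})^T(H_kM_k^{-1/2})=I-(M_k^{-1/2}D_kM_k^{-1/2})M_k^{-1}=I+O^*(\mu).
$$

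The first factor on the left has norm at most $\sqrt2\,b$. Hence the second has smallest singular value at least $1/(2b)$. □

Define the normalized excess residual

$$
\Phi_k=\Big(\|\Xi_k\|_F^2-\sum_{i>r}\lambda_i(R_k)^2\Big)\Big/\lambda_r(R_k)^2 .
$$

It is nonnegative by the Eckart–Young theorem, and it is $O^*(1)$ at settled times. On a settled interval of length $O^*(N)$, each eigenvalue of $R_k$ changes by a factor $1+O^*(\varepsilon)$. Thus (15) gives

$$
\Phi_i-\Phi_j=\frac{4\mu}{\lambda_r(R_i)^2}\sum_{l=i}^{j-1}\|\Xi_lH_lM_l^{-1/2}\|_F^2+O^*(\varepsilon).\tag{18}
$$

Put $\ell=\lceil(6b\tau)^{c_2}\rceil$.

**Lemma 5.3:** There are absolute constants $c_3,c_4$ such that the following holds with $\theta_0=\Lambda^{-c_4}$. Let $j=i+2\ell N$, let all times in $[i,j]$ be settled, and suppose $\Phi_i-\Phi_j\le\theta$ for some $\theta\in[\varepsilon,\theta_0]$. Then

$$
\Phi_j\le\Lambda^{c_3}\theta^{1/3},\qquad W_jW_j^T-\Pi_j=O^*(\varepsilon).
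$$

*Proof:* Put $\vartheta=\theta^{1/3}$, $k=i+\ell N$, and $m=m_k$. The implicit exponents below do not depend on $c_4$, which we take large enough to make all $O^*(\vartheta)$ terms as small as required.

*Step 1: The state hardly moves.* Let $A_l=\|\Xi_lH_lM_l^{-1/2}\|_F/m_l$. By (17) and (18), $\mu\sum A_l^2=O^*(\theta)$. Since $A_l=O^*(1)$ changes by $O^*(\mu)$ per step, $\max_lA_l=O^*(\vartheta)$.

For any $v\ne0$, apply (12) blockwise to $\log(v^TS_lv)$. This is allowed by the lower bound on $S_l$ in (17), and its derivative along $F$ is $O^*(A_l)$. Hence $S_k/2\le S_l\le2S_k$ on $[i,j]$. By (17), the whole interval is tame in the standard chart at $k$.

In that chart $F_h,F_X=O^*(\vartheta)$. Therefore (12) gives $h_l=h_k+O^*(\vartheta)$, $X_l=X_k+O^*(\vartheta)$, and

$$
Y_l-Y_i=\mu\sum_{l'=i}^{l-1}(h_k^Th_k-Y_{l'})+O^*(\vartheta).
$$

Solving this linear relation gives $Y_l=h_k^Th_k+O^*(\vartheta+\alpha^{l-i})$. Since $Y_k=I$ and $\alpha^{\ell N}\le\mu$, we have

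$$
h_k^Th_k=I+O^*(\vartheta),\qquad X_kh_k=O^*(\vartheta).
$$

Consequently $z_l$ stays within $O^*(\vartheta)$ of the center (16) for $k\le l\le j$.

*Step 2: The center is the principal one.* The matrix $G_k^TG_k/m$ has the eigenvalues of $R_k/m$, and it is within $O^*(\vartheta)$ of $X^\circ+H_kH_k^T/m$. The latter is block diagonal with respect to the range of $h^\circ$ and its orthogonal complement. The first block has smallest eigenvalue $\lambda'=1+O^*(\vartheta)$. Let $\lambda''$ be the largest eigenvalue of the second.

If $\lambda''\ge1+\gamma/2$, the center is of Type 1 and the trajectory stays in $\mathcal B$ on $[k,j]$. This is excluded by $\mathcal E_2$. If $\lambda'\le\lambda''<1+\gamma/2$, Weyl's inequality gives

$$
\lambda_r(R_k)/m\le1+\gamma/2+O^*(\vartheta),\qquad \lambda_{r+1}(R_k)/m\ge1-O^*(\vartheta),
$$

which contradicts A1). Hence $\lambda''<\lambda'$, and the second block carries the $n-r$ smallest eigenvalues. It follows that $\lambda_r(R_k)/m=1+O^*(\vartheta)$ and $\Phi_k=O^*(\vartheta)$. By (18), $\Phi_j=O^*(\vartheta)$.

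*Step 3: The remaining error contracts.* Let $U_2$ hold the last $n-r$ orthonormal eigenvectors of $R_k$. Put

$$
R_{22}=U_2^TR_kU_2,\qquad Z_l=m^{-1/2}U_2^TC_lM_k^{-1/2}.
$$

By (17), $Z_k=O^*(1)$, and

$$
Z_{l+1}=\alpha Z_l+\mu m^{-1/2}U_2^TG_l\,\xi_{l+1}\xi_{l+1}^T(h_l+d_lJ).
$$

Here $G_l=G_k(I+O^*(\varepsilon))$ and $\|U_2^TG_k\|^2\le m$. Therefore

$$
m^{-1/2}U_2^TG_lh_l=(R_{22}/m)Z_lY_l^{-1}J+O^*(\varepsilon).
$$

Steps 1 and 2 give $\|R_{22}/m\|\,\|Y_l^{-1}\|\le1-\gamma/2$ on $[k,j]$. Unrolling the recursion and using (11), we find

$$
\|Z_l\|\le\alpha^{l-k}\|Z_k\|+(1-\gamma/2)\,\mu\sum_{l'=k}^{l-1}\alpha^{l-1-l'}\|Z_{l'}\|+O^*(\varepsilon).
$$

By induction, $\|Z_l\|\le(1-\gamma\mu/2)^{l-k}\|Z_k\|+O^*(\varepsilon)$. Since $\ell\ge\Lambda^3$, it follows that $\|U_2^TV_j\|\le2\|Z_j\|=O^*(\varepsilon)$. Lemmas 4.2 and 5.2 now give $W_jW_j^T-\Pi_k=O^*(\varepsilon)$.

It remains to replace $\Pi_k$ by $\Pi_j$. Take a minor eigenpair $(\lambda,u)$ of $R_k$ and a principal eigenpair $(\bar\lambda,\bar u)$ of $R_j$, with unit eigenvectors. By A2),

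$$
(\bar\lambda-\lambda)|u^T\bar u|=|u^T(R_j-R_k)\bar u|\le O^*(\varepsilon)\sqrt{\lambda\bar\lambda}.
$$

Since $\bar\lambda-\lambda\ge\gamma\bar\lambda/2$, we get $\Pi_j-\Pi_k=O^*(\varepsilon)$. □

*Proof of Theorem 3.1:* The norm bound follows from (8) and Theorem 5.1. For (3), put $\theta=(\theta_0\Lambda^{-c_3})^3$. Divide the settled times immediately preceding the given instant into periods of $2\ell N$ steps, the last of which ends at that instant. By Lemma 5.3, each period satisfies

$$
\Phi_{\rm end}\le\max\{\Phi_{\rm start}-\theta,\ \theta_0\}.
$$

Initially $\Phi=O^*(1)$. After $O^*(1)$ periods, $\Phi\le\theta_0$ at every endpoint. For $c$ large enough, this holds at the start of the last period. The decrease over that period is then at most $\theta_0$, and Lemma 5.3 gives (3). □

## VI. Application Examples

### A. Gaussian Data

**Corollary 6.1:** For independent zero-mean Gaussian samples, Theorem 3.1 holds without A3), provided that $b^2\ge C(n+\log(K/p))$ for an absolute constant $C$. For stationary Gaussian data and a suitable $N$, an error $\varepsilon_0\in(0,1)$ is therefore reached with probability $1-p$ after

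$$
\operatorname{poly}\big(n,\ 1/\gamma,\ 1/\eta,\ 1/\varepsilon_0,\ \log(\kappa/(\sigma p))\big)
$$

samples.

*Proof:* Condition every whitened sample to have norm at most $b/2$. This discards probability at most $p/2$, preserves independence, and multiplies all covariances by one scalar in $[1/2,1]$. The newly whitened vector is rotation invariant and has norm at most $b$. Conditioning on its norm and using the fourth moments of the uniform law on the sphere gives

$$
\operatorname{Var}[(u^T\xi)(v^T\xi)]\ge\frac{n+(n-2)(u^Tv)^2}{n+2}\ge\frac12 .
$$

Apply Theorem 3.1 with $2\kappa$ and $p/2$, and enlarge $c$. For the last claim, take $\omega=0$, $K=N^2$, and $N\ge\Lambda^{4c}/\varepsilon_0^2$. □

### B. Separation from Oja's Subspace Rule

Let $r=2$, and let the samples be independent zero-mean Gaussian with covariance $\operatorname{diag}(1,2/\kappa,1/\kappa)$, where $\kappa\ge4$. Then $\gamma=1/2$ and $\Pi=\operatorname{diag}(1,1,0)$. Take any orthonormal $W_0$ whose second row has norm at most $1/4$. By Corollary 6.1, for fixed $\eta$ and suitable $N$ and $\delta$, (1) reaches error $1/2$ with probability $0.9$ in $(\log\kappa)^{O(1)}$ samples. Compare this with

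$$
W_k=W_{k-1}+a_k(x_k-W_{k-1}y_k)y_k^T,\qquad 0\le a_k\le\frac{2}{\max\{\|x_k\|^2,\|y_k\|^2\}},\tag{19}
$$

where $y_k=W_{k-1}^Tx_k$. The steps may depend on the data, and the restriction is of the usual stability type (cf. [16]).

**Proposition 6.1:** Under (19), $\Pr\{\|W_kW_k^T-\Pi\|\le1/2\}\le Ck\kappa^{-1/2}\log\kappa$ for an absolute constant $C$.

*Proof:* Let $w^T$ be the second row of $W$, and let $x^{(2)}$ be the second entry of $x$. Then

$$
w_+=(I-a_kyy^T)w+a_kx^{(2)}y,
$$

so $\|w_+\|\le\|w\|+2|x^{(2)}|/\|x\|$. The last ratio is at most $\min\{1,\sqrt{2/\kappa}\,|\chi|\}$ with $\chi$ standard Cauchy, and so has mean $O(\kappa^{-1/2}\log\kappa)$. An error of at most $1/2$ requires $\|w\|^2\ge1/2$. Markov's inequality completes the proof. □

### C. Moving and Switching Sources

For small drift $\omega>0$, the choice $N\approx\omega^{-2/3}$ in Theorem 3.1 gives error $O^*(\omega^{1/3})$ at every instant after acquisition. Cube-root rates for other algorithms, under an absolute measure of drift, appear in [12].

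After a jump, the algorithm recovers without being told that a change has occurred. An arbitrarily deep drop in power costs only a power of $\log\kappa$, whereas an increase by a factor $b$ costs a power of $b$. If a much larger increase occurs at a known time after acquisition, one can reset $P=\delta I$ and $V=W$. The current weights satisfy the first condition in A4) with $\sigma=1/2$, so the theorem applies afresh with $\delta$ chosen for the new power level.

## VII. Conclusions

Under A1)–A4), the matrix gain of the NIC and PAST algorithms reduces the effect of the eigenvalue spread on global acquisition and tracking to a power of its logarithm. Together with Proposition 6.1, this makes rigorous the speed advantage over Oja's subspace rule that was argued in [1]. Sharp exponents, temporally dependent samples, the start $\tilde W_0=0$, and polylogarithmic recovery from arbitrarily large unannounced power increases are not settled here.

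## Appendix A
## Proof of Lemma 5.1

In this appendix, the exponents in $Q^C$ are absolute and independent of $c_0$ and $c_1$.

*Linearization.* Let $\mathcal L=DF(z^\circ)$. For a perturbation $(\Delta h,\Delta X,\Delta Y)$, put $B=X^\circ\Delta h+\Delta X\,h^\circ$. Since $X^\circ h^\circ=0$ for both types, $\mathcal L$ maps the perturbation to

$$
\Big(BJ,\ \ -B\Sigma^2h^{\circ T}-h^\circ\Sigma^2B^T,\ \ \Sigma^2(\Delta h^Th^\circ+h^{\circ T}\Delta h)-\Delta Y/t\Big).
$$

The induced map on $B$ is

$$
B\mapsto X^\circ BJ\quad\text{(Type 0)},\qquad B\mapsto X^\circ BJ-B-h^\circ B^Th^\circ\quad\text{(Type 1)}.
$$

Both maps are self-adjoint. The second is nonpositive on matrices with columns in the range of $h^\circ$, and equals $X^\circ BJ-B$ on their orthogonal complement. In both cases the largest eigenvalue is therefore $a$, with eigenvector $ue^T$, where $u$ is a top unit eigenvector of $X^\circ$.

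Under $I+\nu\mathcal L$, the three components are obtained from $B$ by at most two successive summations. Since $a\ge1/Q$,

$$
\|(I+\nu\mathcal L)^j\|\le A(1+\nu a)^j,\qquad A=Q^C.\tag{A.1}
$$

The functional $\psi(\Delta z)=u^TBe$ has norm at most $2Q$ and satisfies $\psi\mathcal L=a\psi$. On the ball of radius $\zeta$ about $z^\circ$, we have $\|DF-\mathcal L\|\le Q^C\zeta$.

*Initial separation.* Start two copies from the same $(z,d)\in\mathcal B$. Give them independent first samples $\xi,\xi'$ and identical later samples. Let $\Delta z_j,\Delta d_j$ be their differences after $j+1$ steps. By (5) and the definition of $\mathcal B$,

$$
\|\Delta z_0\|+\|\Delta d_0\|\le\Delta:=\nu Q^C\|h\|_F .
$$

Put $v=he/\|he\|$ and $\chi(\xi)=(u^T\xi)(v^T\xi)$. Substitution into $F$, using $u^Th^\circ=0$, gives for both types

$$
\psi(F(z;\xi\xi^T))=a\lambda_1(X^\circ)\|he\|\,\chi(\xi)+O(Q^C\zeta\|h\|_F).
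$$

By A3), $\chi(\xi)-\chi(\xi')$ has second moment at least $2/b$ and modulus at most $2b^2$. Its modulus is therefore at least $b^{-1/2}$ with probability at least $1/(4b^5)$. For $c_1$ large, (6) shows that with at least this probability,

$$
|\psi(\Delta z_0)|\ge Q^{-C}\Delta .\tag{A.2}
$$

*Growth.* Let $j_1$ be the least integer with $(1+\nu a)^{j_1}\ge\mu^{-2}$. Then $\nu(j_1+1)\le Q^3$. Stop the pair when either copy leaves $\mathcal B$ or when $\|\Delta z_j\|>2A\Delta(1+\nu a)^j$.

Before stopping, (5) gives $\|\Delta d_{j+1}\|\le(1-\eta/2)\|\Delta d_j\|+O^*(\mu)\|\Delta z_j\|$. Hence

$$
\|\Delta d_j\|\le(1-\eta/2)^j\Delta+O^*(\mu)\Delta(1+\nu a)^j .
$$

By (6) and the derivative bounds on its remainder,

$$
\Delta z_{j+1}=(I+\nu\mathcal L)\Delta z_j+\mathcal M_{j+1}+\mathcal R_{j+1}.
$$

Here $\mathcal M_{j+1}$ is a martingale difference of norm $O^*(\mu)\|\Delta z_j\|$, and

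$$
\|\mathcal R_{j+1}\|\le\big(\nu Q^C\zeta+O^*(\mu\varepsilon)\big)\|\Delta z_j\|+O^*(\mu)\|\Delta d_j\| .
$$

Unroll this recursion, setting the martingale differences to zero after stopping. For fixed $j\le j_1$, (A.1) shows that the martingale sum has $O^*(N)$ terms, each of size $O^*(\mu)\Delta(1+\nu a)^j$. Apply Azuma's inequality to each coordinate and each $j$. Except on an event of probability $\mu$,

$$
\|\Delta z_j-(I+\nu\mathcal L)^j\Delta z_0\|\le\big(Q^C\zeta+O^*(\varepsilon)\big)\Delta(1+\nu a)^j\tag{A.3}
$$

for all $j\le j_1$ up to and including the stopping time. For $c_1$ large, (A.1) and (A.3) rule out the second reason for stopping.

Suppose that (A.2) and (A.3) hold and both copies stay in $\mathcal B$. Applying $\psi$ to (A.3) gives

$$
\|\Delta z_{j_1}\|\ge Q^{-C}\Delta\mu^{-2}>2\zeta,
$$

because $\Delta\ge\mu\zeta/Q$. This is impossible. Both copies therefore stay for $j_1+1$ steps with probability at most $1-1/(4b^5)+\mu$.

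Given the later samples, the two copies are independent and identically distributed. By Jensen's inequality, the square of the probability that one copy stays is at most the probability that both do. So one copy stays with probability at most $1-1/(16b^5)$, uniformly over its starting state in $\mathcal B$. Apply this to $\lceil16b^5Q^2\rceil$ consecutive stretches and choose $c_2$ accordingly. □

## Appendix B
## Proof of Theorem 5.1

Here $C$ denotes numerical constants independent of $c_0$. We take $c_0$ so large that the fixed positive powers of $\tau$ below dominate the required powers of $\Lambda$ and $\log\tau$. Suppose that $k_*$ is irregular.

*Step 1: The residual must stay large for a full window.* By (4) and (8), $m_i\ge1/(2\kappa\tau^2)$ for $i<k_*$, and $M_j\le2b^2I$ for $j\le k_*$. An interval of at most $N$ steps contains at most one jump, and that step changes $\log\det M$ by $O^*(\mu)$. Hence (13) gives

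$$
\mu\sum_{l=i}^{j-1}g_l\le r\log(4b^2\kappa\tau^2)+r+1\le\tau^{1/2}\qquad(j\le k_*,\ j-i\le N).\tag{B.1}
$$

Choose $i\in[k_*-N,k_*)$ with $g_i\le\tau^{1/2}$, taking $i=0$ if $k_*<N$. By (5), a jump multiplies $g$ and $\rho$ by at most $b$, up to an additive $O^*(\mu)$. Thus (14) and (B.1) give $g_{k_*}\le Cb^2\tau^{3/2}<\tau^2$. It follows that $\rho_{k_*}>5b\tau$.

On a jump-free interval of at most $N$ steps, (4) and (15) give

$$
\rho_j\le\alpha^{-(j-i)}\rho_i+O^*(\sqrt\varepsilon).
$$

Since $\alpha^{-N}\le3$, a value below $\tau$ cannot exceed $5b\tau$ within $N$ steps, even with a jump. As $\rho_0<\tau$, we conclude that $k_*>N$ and

$$
\tau\le\rho_l\le5b\tau\qquad(k_*-N\le l<k_*).
$$

*Step 2: A stretch near a Type 0 center.* This window contains a jump-free interval of at least $2N/5$ steps. Divide its second half into pieces of length $n_1=\lceil\tau^{1/20}/\nu\rceil$, where $\nu=\mu\tau$. By (B.1), the average of $g_l$ over some two adjacent pieces is at most $C\tau^{1/2}$. Choose $k$ in the first of them with $g_k\le C\tau^{1/2}$. Then (14) gives $g_l\le Cb\tau^{11/20}$ on $\mathcal I=[k,k+n_1]$.

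Use the chart $(k,\tau,1)$. There $1\le\|X_k\|_F\le5b$, and

$$
\|h_lY_l^{-1/2}\|_F^2=g_l/\tau\le Cb\tau^{-9/20}\qquad(l\in\mathcal I).
$$

As long as $X_l$ and $Y_l$ are within $1/2$ of their values at $k$, the lag is $O^*(\mu)$, and (5) bounds their increments by $C\nu b^4\tau^{-9/20}$. Summing over $\mathcal I$ shows that they do stay that close, and that

$$
\|h_l\|_F,\ \|X_l-X_k\|_F,\ \|Y_l-I\|_F\le\tau^{-1/5},\qquad X_l\ge-\tau^{-1/5}I .\tag{B.2}
$$

The last bound uses (8). Since $\|X_k\|\ge n^{-1/2}$, it implies $\lambda_1(X_k)\ge n^{-1/2}$. Hence $(0,X_k,I)$ is a Type 0 center with $Q=\Lambda^2$. Let $\zeta=Q^{-c_1}$.

*Step 3: Errors in the last column are proportional to that column.* In the same chart, put

$$
w_l=\|h_le\|,\qquad o_l=\|(I-ee^T)Y_le\|,\qquad f_l=\|d_le\|.
$$

By (8), $w_k^2\ge\sigma/(2b^2\kappa\tau)$, and so

$$
w_k\ge\exp(-\Lambda)\,\tau^{-1/2}.\tag{B.3}
$$

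In (5) we have $|q^Te|\le b(w+f)$, and $Y_+^{-1}e$ differs from a bounded multiple of $e$ by $O(o_+)$. Thus $Ee=O^*(\mu)(w+o+f)$. Writing $A_l=w_l+o_l$, we obtain, for some $\theta$ with $\mu\le\theta=O^*(\mu)$,

$$
|A_{l+1}-A_l|\le\theta(A_l+f_l),\qquad f_{l+1}\le(1-\eta/2)f_l+\theta(A_l+f_l).
$$

These inequalities hold on $\mathcal I$. They also hold for any $O^*(1)$ steps before $k$, since those steps are jump-free and change the coordinates by $O^*(\mu)$.

They show that the region $f\le(8\theta/\eta)A$ is forward invariant, and that outside it $f_{l+1}\le(1-\eta/4)f_l$. Start $O^*(1)$ steps before $k$, enough for this geometric decay to bring $f$ below $\mu\exp(-\Lambda)\tau^{-1/2}$. By (B.3), the state is in the region at time $k$. Hence

$$
f_l=O^*(\mu)(w_l+o_l)\qquad(l\in\mathcal I).
$$

Let $\bar w_l=\max_{k\le i\le l}w_i$. We have $o_k=0$, and (5) and (B.2) give

$$
o_{l+1}\le o_l+C\nu b^2\tau^{-1/5}(w_l+f_l).
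$$

Since $\nu n_1\le2\tau^{1/20}$, induction yields

$$
o_l\le\tau^{-1/10}\bar w_l,\qquad f_l=O^*(\mu)\bar w_l\qquad(l\in\mathcal I).\tag{B.4}
$$

*Step 4: The last column cannot remain small.* For $l\in\mathcal I$, let $s_l$ be the power of $2$ with

$$
\zeta s_l/4<\bar w_l\le\zeta s_l/2 .
$$

By (B.2), $s_l\le1$. Pass to the chart $(k,\tau,s_l)$. This divides the last columns of $h$ and $d$, and the off-diagonal part of the last column of $Y$, by $s_l$. It multiplies the off-diagonal part of the last row of $Y$ by $s_l$. By (B.2) and (B.4), throughout $[k,l]$ the new coordinates satisfy

$$
\|z-(0,X_k,I)\|\le\zeta,\qquad \|Y-I\|_F\le C\tau^{-1/10},\qquad d=O^*(\mu).
$$

In particular, $[k,l]$ is tame in this chart. By (B.2), the derivative of $\|he\|^2$ along $F$ satisfies

$$
2(he)^TXhY^{-1}e\ge-Cb\tau^{-1/10}.
$$

Apply (12) from the time at which $\bar w_l$ is attained. In the new chart this gives

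$$
\|h_le\|^2\ge\zeta^2/16-Cb\tau^{-1/20}-O^*(\varepsilon)\ge\zeta^2/64 .
$$

Since $Q\ge16$, the state at time $l$ lies in the set $\mathcal B$ of the chart $(k,\tau,s_l)$.

The sequence $s_l$ is nondecreasing. By (B.3), its values are of the form $2^{-j}$ with $0\le j\le2(\Lambda+\log\tau)\le N$. It is therefore constant for at least $\tau^{1/40}/\nu$ consecutive steps of $\mathcal I$. For $c_0$ large, this exceeds $Q^{c_2}/\nu=\Lambda^{2c_2}/\nu$. Such a stay in $\mathcal B$ is excluded by $\mathcal E_2$, so no irregular time exists. □
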